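\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\esp}[1]{\mathbb E\left[#1\right]}
\newcommand{\pr}[1]{\mathbb P\left[#1\right]}
\newcommand{\maM}{\mathcal M}
\newcommand{\maP}{\mathcal P}

\begin{document}
\title{On the undecidability of stability for non-monotonic parallel queues with Markov-modulated input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $S$ parallel queues in which a customer takes a free server if there is one, and otherwise joins the $(p+1)$-th shortest workload. For $p\ge1$, Moyal gave sufficient conditions for the existence of a stationary workload. We show that, for any fixed $p\ge 1$ and $S\ge p+3$, they cannot be improved to an exact and effective criterion covering dependent inputs. Our inputs are driven by a finite Markov chain, with rational inter-arrival times and service times in $\Q(\sqrt2)$. At every rational load in $(S-p,S)$, no algorithm separates the systems having a bounded regenerative workload from those whose workload grows linearly from every initial condition. This interval is optimal. At every rational load in $(1,S)$, the existence of a stationary workload on the canonical space of the input is undecidable. With rational service times and $S\ge p+2$, both problems are PSPACE-hard.
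\end{abstract}

\noindent{\bf keywords:} Parallel queues, Stochastic recursions, Stability, Undecidability;\\
{\bf subject class (MSC 2020):} Primary 60K25, Secondary 03D35, 68Q17.

\section{Introduction}
\label{sec:intro}

This paper asks how precise a stability condition can be for parallel queues whose allocation policy destroys the monotonicity of the workload recursion.

Take $S$ identical servers, each with its own line. Let $\sigma$ be a generic service time, $\tau$ a generic inter-arrival time, and $\rho=\esp\sigma/\esp\tau$ the {\em load}. Under {\em Join the Shortest Workload} (JSW), the ordered workloads obey the recursion of Kiefer and Wolfowitz \cite{KW55}. This recursion is monotonic, and the method of Loynes \cite{Loynes62} gives a stationary workload for every stationary ergodic input with $\rho<S$; see \cite{BacBre02}. There is none if $\rho>S$. Away from the critical value, two expectations thus settle the question.

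Moyal \cite{Moy15} introduced the policy J$_{p+1}$SW, which uses a free server whenever possible, and the $(p+1)$-th shortest workload otherwise. For $p\ge1$ the recursion is not monotonic. He obtained a sufficient stability condition for stationary ergodic input by comparison with monotonic recursions and by renovating events. For GI/GI input with unbounded $\tau$, it is implied by
\begin{equation}
\label{eq:moyal}
\esp\sigma\,\pr{Z_p>0}<(S-p)\esp\tau\qquad\mbox{and}\qquad\pr{Z_p=0}>0,
\end{equation}
where $Z_p$ is defined in (\ref{eq:defZ}) below. His interpretation is that a congested system splits into a loss system of $p$ servers and a JSW system of $S-p$ servers fed by the overflow. He conjectured that, under assumptions of Markov type, the first inequality becomes exact when $\pr{Z_p>0}$ is replaced by the loss probability. Moyal and Perry \cite{MP22} later used such a splitting to prove instability results for policies based on queue lengths, with Poisson arrivals and exponential services.

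\medskip

One may hope that finer comparisons would give an exact condition in the stationary ergodic framework, at least for inputs having a finite description. We prove that no effective condition does so when $S\ge p+3$. Already for four servers under J$_2$SW, the existence of a stationary workload is undecidable for inputs driven by a finite Markov chain with service times in $\Q(\sqrt2)$. This remains true if the load is fixed at any rational value in $(1,S)$ and the second condition in (\ref{eq:moyal}) holds. For loads in $(S-p,S)$, the two behaviors that cannot be told apart are bounded regenerative workloads and linear growth. Our inputs are dependent, so these results do not bear on the conjecture of \cite{Moy15} for GI/GI input.

The closest earlier results are those of Gamarnik \cite{Gam02}, on constrained random walks and multiclass queues under generalized priority rules, and of Gamarnik and Katz \cite{GK09}, on deterministic multiclass networks with priorities and some finite buffers. They prove undecidability by simulating counter machines. There, the program is written in the classes, routes and scheduling rule, and the counters are queue lengths. Here there is one class, no feedback, a fixed number of identical servers and a fixed rule. Moreover the input cannot observe the queue. It can only propose computations at random, and almost all of them are wrong.

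We therefore make the queue check the proposed computation. Counters are stored in bounded workloads, as multiples of an irrational number modulo one. This idea comes from Miller's work on timed automata \cite{Mil00}. Every mistake leaves a surplus of work which later steps cannot remove, so that a single final test validates all the steps. Deferred tests of this kind are familiar for counter systems, see e.g.\ \cite{CLLLM21}. Finally, non-monotonicity lets us build a block of customers that empties the system if the surplus is positive and moderate, and congests it if the surplus is zero or large.

\medskip

Section \ref{sec:prelim} fixes the notation and recalls the two results we need from the theory of computation. The model and the main results are in Section \ref{sec:model}. Section \ref{sec:aux} contains three deterministic constructions. In Section \ref{sec:proofs} the theorems are derived from two more general statements, Propositions \ref{prop:I} and \ref{prop:II}.

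\section{Preliminary}
\label{sec:prelim}

\subsection{Main notation}

We write $\N=\{0,1,\dots\}$, $\llbracket i,j\rrbracket=\{i,\dots,j\}$, $x\vee y=\max(x,y)$, $x\wedge y=\min(x,y)$ and $x^+=x\vee0$. A vector $u$ has coordinates $u(1),u(2),\dots$, and $\overline u$ is its nondecreasing rearrangement. If $u$ is nonnegative, $\|u\|$ is the sum of its coordinates. The basis vectors are $\mathbf e_i$, the constant vectors are $\mathbf 0$ and $\mathbf 1$, and $\prec$ is the coordinate-wise order.

\subsection{Markov inputs}

A {\em Markov input} consists of an irreducible transition matrix with rational entries on a finite set $E$, and of two positive functions $\sigma:E\to\Q(\sqrt2)$ and $\tau:E\to\Q$. It is {\em rational} if $\sigma$ takes rational values. A Markov input is a finite object, and can be given to an algorithm.

Its {\em canonical space} $\mathscr Q$ is $E^\Z$, with the law $\mathbb P$ of the stationary chain $(\xi_n)$ and the shift $\theta$, which is ergodic. Customer $n$ has service time $\sigma(\xi_n)$, and customer $n+1$ arrives $\tau(\xi_n)$ time units after customer $n$. We write $\sigma,\tau$ for $\sigma(\xi_0),\tau(\xi_0)$. As in \cite{Moy15}, let
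\begin{equation}
\label{eq:defZ}
Z_j=\Bigl[\sup_{k\ge j}\Bigl(\sigma\circ\theta^{-k}-\sum_{i=1}^k\tau\circ\theta^{-i}\Bigr)\Bigr]^+,\qquad j\ge1.
\end{equation}
The {\em deadline} of a customer is its arrival time plus its service time. Thus $Z_1=0$ means that all earlier deadlines have been reached when customer $0$ arrives. All the inputs that we construct satisfy
\begin{equation}
\label{eq:Z1}
\pr{Z_1=0}>0.
\end{equation}
This implies $\pr{Z_p=0}>0$. It also implies that a loss system fed by the input has a unique stationary regime, since it is empty whenever $Z_1=0$ once its initial customers have left.

\subsection{Counter machines}
\label{subsec:machines}

A {\em two-counter machine} acts on $(n_1,n_2)\in\N^2$, initially $(0,0)$. It is a finite list of instructions of three kinds: increase $n_j$ by one and go to a given instruction; decrease $n_j$ by one and go to a given instruction if $n_j>0$, and go to another one if $n_j=0$; halt. By Minsky's theorem \cite{Min67}, halting is undecidable. Hence the set of machines that do not halt is not recursively enumerable.

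A {\em bounded one-counter automaton} has finitely many locations, a counter $n\in\llbracket0,b\rrbracket$ with $b\ge1$, and finitely many transitions $(l,d,g_1,g_2,l')$, where $|d|\le b$ and $g_1,g_2\in\llbracket0,b\rrbracket$. Such a transition leads from $(l,n)$ to $(l',n+d)$, provided that $g_1\le n\le g_2$ and $n+d\in\llbracket0,b\rrbracket$. Fearnley and Jurdzi\'nski \cite{FJ15} proved that, with integers written in binary, it is PSPACE-complete to decide whether a given state $(l_*,n_*)$ can be reached from the initial state $(l_0,0)$.

\section{Join the $(p+1)$-th shortest workload}
\label{sec:model}

Throughout, $1\le p<S$ are fixed and $m=S-p$.

\subsection{The service profile}

The {\em service profile} is the vector $u\in\R_+^S$ of the workloads, in nondecreasing order. The profiles found by successive customers satisfy $W_{n+1}=G^p\circ\theta^n(W_n)$, where
\[
G^p(u)=\begin{cases}
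\overline{[u+\sigma\mathbf e_1-\tau\mathbf 1]^+}&\mbox{if }u(1)=0,\\[2pt]
\overline{[u+\sigma\mathbf e_{p+1}-\tau\mathbf 1]^+}&\mbox{if }u(1)>0.
\end{cases}
\]
The stability problem of \cite{Moy15} is to find a finite random profile $W$ on $\mathscr Q$ such that
\begin{equation}
\label{eq:stat}
W\circ\theta=G^p(W)\quad\mbox{a.s.}
\end{equation}
We single out two extreme situations. A Markov input is
\begin{itemize}
\item {\em regenerative} if (\ref{eq:stat}) has a bounded solution which, for some $o\in E$, equals $\mathbf 0$ a.s.\ on $\{\xi_0=o\}$;
\item {\em divergent} if a.s., for every initial profile, $\liminf_n W_n(p+1)/n>0$.
\end{itemize}
A divergent input has no stationary profile, either on $\mathscr Q$ or on any extension of it.

Borrowing the words of \cite{MP22}, we call $(u(1),\dots,u(p))$ the {\em front} of $u$, and $v=(u(p+1),\dots,u(S))\in\R_+^m$ its {\em back}. The front is {\em idle} if $u(p)=0$. We also follow the system in continuous time, the state at time $t$ being taken before a possible arrival at $t$.

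\begin{lemma}
\label{lem:arrival}
\begin{itemize}
\item[(i)] Let a customer of service time $s$ find the profile $u$, with back $v$. If $u(1)>0$, the front is unchanged and $v(1)$ is replaced by $v(1)+s$. If $u(1)=0$, then $u(1)$ is replaced by $s\wedge v(1)$ in the front, and $v(1)$ by $s\vee v(1)$ in the back.
\item[(ii)] If the customers arriving in $[0,t)$ have service times at most $\bar s$, the backs at times $0$ and $t$ satisfy $v_t(m)\le v_0(m)\vee(v_t(1)+\bar s)$.
\item[(iii)] Starting from the profile $u_0$, the front is idle at any time $t\ge u_0(p)$ by which the deadlines of all earlier customers have been reached.
\end{itemize}
\end{lemma}

\begin{proof}
In both cases of (i), the numbers listed are the new workloads. Those assigned to the front are at most $v(1)$, and the others are at least $v(1)$. This proves (i). In particular an arrival decreases no coordinate of the back, and the new back value is at most $v(1)+s$. So the inequality in (ii) is preserved by arrivals, and it is clearly preserved between them. Assertion (iii) holds because a new front value is at most $s$.
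\end{proof}

\subsection{What the load determines}

\begin{proposition}
\label{prop:load}
Consider a Markov input of load $\rho$.
\begin{itemize}
\item[(i)] Equation (\ref{eq:stat}) has a solution if $\rho<1$, and none if $\rho>S$.
\item[(ii)] The input is not divergent if $\rho\le S-p$, and not regenerative if $\rho\ge S$.
\end{itemize}
\end{proposition}

\begin{proof}
For every profile $u$,
\[
\|u\|+\sigma-S\tau\le\|G^p(u)\|\le[\|u\|+\sigma-\tau]^+.
\]
If $\rho<1$, the single-server queue has a stationary workload $V$ with $\pr{V=0}>0$ \cite{Loynes62}. By the upper bound, our system, started empty at a zero of $(V\circ\theta^n)$, is empty at all later zeros. This defines a solution. If $\rho>S$, the lower bound gives $\|W_n\|\to\infty$. The lower bound is strict at $u=\mathbf 0$, so taking expectations shows that a regenerative input has $\rho<S$.

Finally, let $\bar s$ bound $\sigma$ and $\tau$, and let $v_n$ be the back of $W_n$. If $v_n(1)\ge\bar s$, Lemma \ref{lem:arrival}(i) gives $\|v_{n+1}\|\le\|v_n\|+(\sigma-m\tau)\circ\theta^n$. Otherwise Lemma \ref{lem:arrival}(ii) bounds $\|v_{n+1}\|$ by a constant depending on $W_0$. Hence
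\[
\|v_n\|\le O(1)+\max_{0\le k\le n}\sum_{j=k}^{n-1}(\sigma-m\tau)\circ\theta^j,
\]
which is $o(n)$ by Birkhoff's theorem if $\rho\le m$.
\end{proof}

\subsection{Main results}

Our first result applies to every rational load that Proposition \ref{prop:load}(ii) does not exclude.

\begin{theorem}
\label{thm:I}
Let $p\ge1$, $S\ge p+3$, and let $\rho\in(S-p,S)$ be rational. From any two-counter machine $\maM$ one can compute a Markov input of load $\rho$, satisfying (\ref{eq:Z1}), which is divergent if $\maM$ halts and regenerative otherwise.
\end{theorem}

Below the load $S-p$ there is no linear growth, but (\ref{eq:stat}) can still fail to have a solution on $\mathscr Q$. This is undecidable at all rational loads strictly between the bounds of Proposition \ref{prop:load}(i).

\begin{theorem}
\label{thm:II}
Let $p\ge1$, $S\ge p+3$, and let $\rho\in(1,S)$ be rational. From any two-counter machine $\maM$ one can compute a Markov input of load $\rho$, satisfying (\ref{eq:Z1}), with the following property. If $\maM$ halts, (\ref{eq:stat}) has a unique solution, with which a.s.\ every trajectory couples. If $\maM$ does not halt, (\ref{eq:stat}) has no solution on $\mathscr Q$.
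\end{theorem}

A solution exists if and only if $\maM$ does not halt in Theorem \ref{thm:I}, and if and only if $\maM$ halts in Theorem \ref{thm:II}. Minsky's theorem therefore gives the following.

\begin{corollary}
Let $p\ge1$, $S\ge p+3$, and let $\rho\in(S-p,S)$ be rational. Among the Markov inputs of load $\rho$ satisfying (\ref{eq:Z1}), neither those for which (\ref{eq:stat}) has a solution, nor those for which it has none, form a recursively enumerable set.
\end{corollary}

So any sufficient condition that can be confirmed by a finite computation misses some stable input, even if the computation includes an unbounded search through finitely described majorants or renovating events. The same holds for certificates of instability.

An irrational number is indispensable in Theorem \ref{thm:I}. Given a rational input, explore in parallel, for each $o\in E$, the pairs (state, profile) that can be reached from $(o,\mathbf 0)$. The profiles lie in a lattice. So one of the explorations terminates if the input is regenerative, whereas none does if it is divergent. A version of Theorem \ref{thm:I} with rational inputs would thus enumerate the machines that do not halt. The rational case is nevertheless hard, and with one server less.

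\begin{theorem}
\label{thm:pspace}
Let $p\ge1$, $S\ge p+2$, and let $\rho\in(1,S)$ be rational. For rational inputs of load $\rho$ satisfying (\ref{eq:Z1}), written in binary, it is PSPACE-hard to decide whether (\ref{eq:stat}) has a solution. If $\rho>S-p$, it is PSPACE-hard to separate the divergent inputs from the regenerative ones.
\end{theorem}

The same construction shows that the overflow condition is not necessary for Markov inputs, whatever the number of servers.

\begin{corollary}
\label{cor:overflow}
For all $1\le p<S$ and every rational $\rho\in(S-p,S)$, there is a rational regenerative input of load $\rho$, satisfying (\ref{eq:Z1}), for which the loss system of $p$ servers rejects work at a rate larger than $S-p$.
\end{corollary}

We do not know whether undecidability persists for $S-p\in\{1,2\}$. Our reductions use exact coincidences between arrivals and service completions, and we make no claim about perturbed inputs.

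\section{Three constructions}
\label{sec:aux}

\subsection{Register programs}

A {\em program} $\maP$ consists of an integer $K\ge1$ and a finite directed multigraph with distinct initial and final vertices. Each edge has a label $(J,a)$, where $J\subset\llbracket1,m\rrbracket$ and $a\in\Q(\sqrt2)^m$ satisfies $\sum_i a(i)=0$. We require that
\begin{itemize}
\item no edge leaves the final vertex, and every other vertex has an edge to it;
\item every edge to the final vertex has $a=\mathbf 0$ and $J\supset\llbracket1,m-1\rrbracket$.
\end{itemize}
The program is {\em rational} if all its vectors $a$ are.

Paths start at the initial vertex, and are {\em complete} if they end at the final one. Along a path, the {\em register vector} $x$ starts at $x^0=K\mathbf e_m$, and an edge $(J,a)$ replaces $x$ by $x+a$. This step is {\em legal} if, before it,
\begin{equation}
\label{eq:legal}
x(i)\in\{0\}\cup[1,\infty)\ \mbox{ for all }i,\qquad\mbox{and}\qquad x(i)=0\ \mbox{ for all }i\in J.
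\end{equation}
A complete path is {\em valid} if all its steps are legal. The coordinates of $x$ always add up to $K$. Hence a valid path ends with $x=x^0$, and an edge labelled $(\llbracket1,m\rrbracket,\mathbf 0)$ is never legal. We can add such an edge from each non-final vertex to the final one without creating valid paths, and we do so tacitly below.

\begin{lemma}
\label{lem:programs}
\begin{itemize}
\item[(i)] If $m\ge3$, one can compute from a two-counter machine a program which has a valid path if and only if the machine halts.
\item[(ii)] If $m\ge2$, one can compute in polynomial time, from a bounded one-counter automaton and a target state, a rational program which has a valid path if and only if the target can be reached.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We first use Minsky's prime-power encoding to remove the tests $n_j>0$. Consider graphs acting on $z=(z_1,z_2)\in\Z^2$, initially $(0,0)$, in which each edge either adds a vector to $z$ or requires some coordinates to vanish. Let $[k,r,k']$ be the following subgraph: add $(-r,r)$; add $(-k,k')$ any number of times; require $z_1=0$; add $(1,-1)$ any number of times; require $z_2=0$. For $k,k'\ge1$ and $r\ge 0$, it can be crossed from $(N,0)$ if and only if $N=r+kt$ for some $t\in\N$, and it then leads to $(r+k't,0)$.

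Put $q_1=2$, $q_2=3$, and represent $(n_1,n_2)$ by $z=(2^{n_1}3^{n_2},0)$. An initial edge adds $(1,0)$. An increment of $n_j$ is realized by $[1,0,q_j]$, a decrement by $[q_j,0,1]$, and the branch $n_j=0$ by the subgraphs $[q_j,r,q_j]$, $1\le r<q_j$, in parallel. A halting instruction carries a loop adding $(-1,0)$ and an edge to the final vertex requiring $z=(0,0)$. The final vertex can be reached, with all requirements met, if and only if the machine halts.

Now take $K=5$. Replace an edge adding $(d_1,d_2)$ by the finitely many parallel edges $(\emptyset,a)$ with
\[
a=a_1\mathbf e_1+a_2\mathbf e_2-(a_1+a_2)\mathbf e_m,\qquad a_j\in d_j\sqrt2+\Z,\quad |a_j|<2.
\]
Label a requirement $z_j=0$ by $(\{j\},\mathbf 0)$, and the requirement $z=(0,0)$ by $(\llbracket1,m-1\rrbracket,\mathbf 0)$. Along any path $x(j)\in z_j\sqrt2+\Z$ for $j=1,2$, so $x(j)=0$ implies $z_j=0$. Thus a valid path meets all requirements. Conversely, take a path of the first graph that meets them. Choose the parallel edges so that, for $j=1,2$, $x(j)=0$ when $z_j=0$, and $x(j)\in(1,2)$ otherwise. Then $x(m)>1$ and the remaining coordinates vanish, so the path is valid.

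(ii) Take $K=b$ and represent $n$ by $n\mathbf e_1+(b-n)\mathbf e_m$. Let ``add $d$'' be the label $(\emptyset,d(\mathbf e_1-\mathbf e_m))$. For such an edge, (\ref{eq:legal}) says that $0\le n\le b$. Replace a transition $(l,d,g_1,g_2,l')$ by three consecutive edges, adding $-g_1$, then $g_1+b-g_2$, then $g_2-b+d$. The two intermediate values lie in $\llbracket0,b\rrbracket$ if and only if $g_1\le n\le g_2$. From $l_*$, add $-n_*$ and go to the final vertex by an edge $(\llbracket1,m-1\rrbracket,\mathbf 0)$.
\end{proof}

\subsection{Checking a path}

Fix a program $\maP$ and an integer $A\ge K$ which bounds all the $|a(i)|$. Here $m\ge1$ is arbitrary, statements about $v(2)$ being void if $m=1$. Set
\begin{gather*}
B=A+2,\qquad H=(m+1)A,\qquad T=B+H+A,\\
C=(2m+4)T,\qquad D=2C+1,\qquad \ell=4mD.
\end{gather*}

We build the input by concatenating blocks, each described in its own clock, starting at $0$. The {\em release time} of a server at time $t$ is $t$ plus its workload. A {\em batch at $t$} is a list of $k$ customers arriving at $t,t+1/k,\dots,t+(k-1)/k$. A {\em shield at $t$ with deadline $b\ge t+1$} is a batch of $p$ customers who all have deadline $b$. If the front is idle at $t$, each of them finds a free server. The release times are then $p$ copies of $b$ together with the former release times of the back, those already past standing for free servers.

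For $h\in\{1,H\}$ and $|a|\le A$, the {\em round} $R(h,a)$ is a block of length $T$. It consists of a shield at $0$ with deadline $B+h$, and of one {\em main} customer, who arrives at $B$ with service time $mT+a$.

To a back $v$ we associate the vector $x\in\R^m$ defined by
\begin{equation}
\label{eq:code}
v(i)=B+(i-1)T+x(i),\qquad i\in\llbracket1,m\rrbracket.
\end{equation}
A profile is {\em regular} if its front is idle and $x(i)\ge-A$ for all $i$. Then $v(1)\ge2$ and $v(2)\ge T+2$. Let $v^*$ be the back corresponding to $x^0$, and note that $v^*(m)\le mT$. Finally, for $z\in\R$ let
\[
\varphi_h(z)=\begin{cases}0&\mbox{if }z\le0,\\ z\vee h&\mbox{if }z>0.\end{cases}
\]
We have $\varphi_h(z)\ge z$, with equality if and only if $z=0$ or $z\ge h$.

\begin{lemma}
\label{lem:round}
Let $R(h,a)$ start with an idle front and a back $v$. It ends with an idle front and a back $v'$ having the following properties.
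\begin{itemize}
\item[(i)] $\overline{\bigl(v(2),\dots,v(m),(v(1)\vee B)+mT+a\bigr)}\prec v'+T\mathbf 1$. In particular $\|v'\|\ge\|v\|+a$.
\item[(ii)] If $v(1)\ge T$, then $\|v'\|=\|v\|+a$. If $v(1)<T$, then $v'(m)\le v(m)\vee(mT+a)$.
\item[(iii)] If the initial profile is regular, then
\[v'+T\mathbf 1=\overline{\bigl(v(2),\dots,v(m),B+\varphi_h(x(1))+mT+a\bigr)}.\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $b=B+h\le T$ and $s=mT+a$. At time $B$, the release times are $p$ copies of $b$ and the $v(i)\vee B$.

If $v(1)\le B$, the main customer takes a free server, whose release time becomes $B+s$. The $p$ copies of $b$ remain, so the front is idle at $T$. The $m$ largest release times dominate any $m$ of them, which gives (i).

If $v(1)>B$, all servers are busy. The front release times are at most $b$, and the back release times dominate $v$. The main customer adds $s$ to the smallest of the latter, say $r$, and $v(1)\le r\le v(1)\vee b$. Again the front is idle at $T$, and (i) holds.

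If $v(1)\ge T$, then $r=v(1)$ and no back server is released before $T$, so $\|v'\|=\|v\|+s-mT$. If $v(1)<T$, the server of the main customer is released by $T+s$, and the others by $v(m)\vee T$. This proves (ii). In a regular profile $v(2)>T\ge b$. So the main customer starts service at $B$ if $x(1)\le0$, and at $r=v(1)\vee b=B+(x(1)\vee h)$ otherwise. All the release times listed in (iii) exceed $T$, and (iii) follows.
\end{proof}

The {\em sweep} of an edge $(J,a)$ is the succession of the rounds $R(h_i,a(i))$, $i=1,\dots,m$, where $h_i=H$ if $i\in J$ and $h_i=1$ otherwise. The {\em checking block} of a path $\gamma$ consists of an opening sweep $R(1,x^0(1)),\dots,R(1,x^0(m))$, followed by the sweeps of the edges of $\gamma$.

\begin{proposition}
\label{prop:check}
Let the checking block of a path $\gamma$ start with an idle front and a back $v_0$.
\begin{itemize}
\item[(i)] It ends in a regular profile, whose back $v$ satisfies $\|v\|\ge\|v_0\|$ and $v(m)\le v_0(m)+C$.
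\item[(ii)] Let $\gamma$ be complete and $v_0=\mathbf 0$. Then $v=v^*$ if $\gamma$ is valid, and $\|v\|>\|v^*\|$ otherwise.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By Lemma \ref{lem:round}(i) and induction on $k$, after $k$ rounds we have $v(i)\ge B+(i-1)T-A$ for all $i>m-k$. So the profile is regular from the end of the opening sweep on. The increments $a$ add up to $K$ in the opening sweep, and to $0$ in each of the others. Hence no sweep decreases $\|v\|$.

All service times in the block are at most $(m+1)T$. By Lemma \ref{lem:arrival}(ii), a round that starts with $v(1)<T$ starts with $v(m)\le v_0(m)+(m+2)T$. By Lemma \ref{lem:round}(ii), it ends with the same bound. Consider the end of the last such round, or time $0$ if there is none. From then on, $\|v\|$ changes exactly by the sum of the remaining increments. This sum is at most $mA$, because only the first of the sweeps involved contributes. So at the end of the block
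\[
v(1)\le\|v\|/m\le v_0(m)+(m+2)T+A,
\]
and Lemma \ref{lem:arrival}(ii) gives $v(m)\le v_0(m)+C$.

(ii) From the empty state, each main customer of the opening sweep finds a free server, so this sweep ends with $v=v^*$. Suppose that the sweep of $(J,a)$ starts in a regular profile with $\sum_ix(i)=K$. Then $-A\le x(i)\le K+(m-1)A<H$. All the numbers $x(i)$ and $\varphi_{h_i}(x(i))+a(i)$ thus belong to $[-A,H+A]$, an interval of length less than $T$. Consequently, at each round, the vector in Lemma \ref{lem:round}(iii) is already ordered. In the coordinates (\ref{eq:code}), the round deletes the first coordinate and appends its updated value. The whole sweep therefore acts as
\[
x(i)\longmapsto\varphi_{h_i}(x(i))+a(i),\qquad i\in\llbracket1,m\rrbracket.
\]
As $x(i)<H$, the equalities $\varphi_{h_i}(x(i))=x(i)$ all hold if and only if (\ref{eq:legal}) does. Hence $x$ is the register vector of $\gamma$ as long as the steps are legal, and a valid path ends with $v=v^*$. The first illegal step strictly increases $\|v\|$, and no later sweep decreases it.
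\end{proof}

\subsection{Cycles}

A {\em cycle} consists of the checking block of a complete path, a padding block and a reading block.

The operation of adding $s$ to the smallest coordinate of a vector and reordering is nondecreasing in the vector and in $s$. Comparison with constant vectors gives the following fact, for customers who all find every server busy.
\begin{itemize}
\item[(M)] At most $m$ customers with service times at most $s$ raise the largest back release time by at most $s$. Exactly $m$ customers with service time $s$ raise the smallest one by at least $s$.
\end{itemize}

The {\em padding block} serves only to adjust the load. It has rational parameters $L\ge C$ and $\lambda\in[3,L]$, and length $L$. It consists of a shield at $0$ with deadline $2$, a batch at $1$ of $m$ customers of service time $L$, and a shield at $2$ with deadline $\lambda$.

Suppose that it starts with an idle front and $v(1)\ge2$. The batch at $1$ finds all servers busy and joins the back, whose release times then exceed $L$ by (M). The second shield thus stays in the front. So the block ends with an idle front, preserves $\|v\|$, does not decrease $v(1)$ and does not increase $v(m)$. It leaves $v^*$ unchanged, since $v^*(m)<L$ and each back server then receives one customer. Therefore, apart from regularity, all conclusions of Proposition \ref{prop:check} still hold after the padding, with an idle front and $v(1)\ge2$.

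\medskip

The {\em reading block} begins with
\begin{enumerate}
\item a shield at $0$ with deadline $2$;
\item a batch at $1$, made of $m$ customers of service times $C-v^*(1),\dots,C-v^*(m)$, followed by $m-1$ customers of service time $D$;
\item a shield at $2$ with deadline $D$;
\item a batch at $3$ of $m$ customers of service time $\ell$;
\item one customer at time $C$, with deadline $D$.
\end{enumerate}
It continues in one of two ways, which defines the {\em type} of the cycle.
\begin{itemize}
\item[I.] One customer of service time $\ell$ arrives at $2C$. The block has length $\ell+3D$.
\item[II.] One customer arrives at $2C$ and a batch of $p-1$ customers arrives at $D$, all with deadline $D+2$. A last customer, of rational service time $\Lambda\ge4\ell$, arrives at $D+1$. The block has length $D+1+\Lambda$.
\end{itemize}
In both cases, the deadlines of all customers of a cycle are reached by the end of that cycle.

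\begin{proposition}
\label{prop:cycle}
Let a cycle start with an idle front and a back $v_0$. It ends with an idle front and a back $v'$. Say that the cycle is {\em open} if the customer arriving at time $2C$ of the reading block finds a free server, and {\em closed} otherwise.
\begin{itemize}
\item[(i)] If $v_0=\mathbf 0$, the cycle is closed if and only if its path is valid. If $\|v_0\|\ge mD$, it is closed.
\item[(ii)] For type I, $v'=\mathbf 0$ if the cycle is open, and $\|v'\|\ge\|v_0\|+mD$ if it is closed.
\item[(iii)] For type II, $mD\le v'(m)\le2\ell$ if the cycle is open, and $v'(m)\le[v_0(m)-2\ell]^+$ if it is closed.
\end{itemize}
\end{proposition}

\begin{proof}
The final front is idle by Lemma \ref{lem:arrival}(iii). We use the clock of the reading block, and let $v$ be the back at its beginning.

(i) The customers of step 2 find all servers busy. Let $y$ be the largest release time after the first $m$ of them. Averaging gives the lower bounds, and (M) the upper bound, in
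\[
\frac{\|v_0\|}m+4\le C+\frac{\|v\|-\|v^*\|}m\le y\le v(m)+C\le v_0(m)+2C.
\]
If $v=v^*$, these customers bring all back release times to $C$. With Proposition \ref{prop:check}(ii), we obtain
\begin{equation}
\label{eq:y}
\begin{cases}
y=C&\mbox{if $v_0=\mathbf 0$ and the path is valid},\\
C<y\le2C&\mbox{if $v_0=\mathbf 0$ and the path is not valid},\\
y>2C&\mbox{if }\|v_0\|\ge mD.
\end{cases}
\end{equation}

If $y<D$, the next $m-1$ customers go to distinct servers, and leave one back release time equal to $y$ and the others at least $D$. If $y\ge D$, at most $m-1$ back release times were below $D$, and none is afterwards. In both cases, after step 3 the front release times are $y\wedge D$ and $p-1$ copies of $D$, and those of the back lie in $[D,D+y]$. As $y\ge4$, the customers of step 4 find all servers busy, and by (M) they move the back release times into $[\ell+D,\ell+D+y]$.

If $y\le C$, the customer of step 5 takes the only free server and keeps it until $D$. If $y>C$, this customer joins the back. So after step 5 all front release times are at most $D$, at least $p-1$ of them equal $D$, and
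\begin{equation}
\label{eq:range}
\mbox{the back release times lie in }[\ell+D,\ \ell+2D+y].
\end{equation}
Moreover a server is free at time $2C=D-1$ if and only if $C<y\le2C$. With (\ref{eq:y}), this proves (i).

(ii) If the cycle is open, then $y<D$, and the last customer is served at once and leaves at $2C+\ell$. By (\ref{eq:range}), the system is empty at $\ell+3D$. If the cycle is closed, $m+1$ customers of service time $\ell$ have joined the back. Since no arrival decreases the back,
\[
\|v'\|\ge\|v\|+(m+1)\ell-m(\ell+3D)=\|v\|+mD\ge\|v_0\|+mD.
\]

(iii) If the cycle is open, the $p$ customers with deadline $D+2$ occupy the whole front at time $D+1$. The last customer then joins a back server, whose release time $r$ lies in $[\ell+D,\ell+3D]$. Thus $v'(m)=r-D-1\in[mD,2\ell]$.

If the cycle is closed, the customer arriving at $2C$ joins the back, with service time $3\le D$. At time $D$ there are $p$ free servers. So the last customer is served at once, and leaves exactly at the end of the block. By (\ref{eq:range}), every other server is released by $\ell+3D+y\le\ell+4D+v_0(m)$. As $3D\le\ell$ and $\Lambda\ge4\ell$,
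\[
v'(m)\le[v_0(m)+\ell+3D-\Lambda]^+\le[v_0(m)-2\ell]^+.\qedhere
\]
\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

Fix a program $\maP$, a type, and the parameters $L,\lambda$ and, for type II, $\Lambda$. Draw a complete path by choosing uniformly among the outgoing edges at each step. Its length has a geometric tail, since each non-final vertex has an edge to the final one. Our input is the concatenation of the cycles of independent such paths.

This is a Markov input. The state of a customer is its position in the opening sweep, in the sweep of a specified edge, in the padding block or in the reading block. Edges that no path can reach are discarded. Every block and every round begins with an arrival, so the state determines both $\sigma$ and $\tau$. The chain is irreducible, its transition probabilities are rational, and the input is rational if $\maP$ is. Let $o$ be the state of the first customer of a cycle. Then $Z_1=0$ on $\{\xi_0=o\}$, which gives (\ref{eq:Z1}). By Lemma \ref{lem:arrival}(iii), whatever the initial profile, all but finitely many cycles start with an idle front.

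The load is the mean work brought by a cycle divided by its mean length. The work brought by a sweep is rational, because its increments add up to $0$ or $K$. The mean numbers of crossings of the edges solve a linear system with rational coefficients. Hence the loads for the two types are
\begin{equation}
\label{eq:loads}
\rho_{\rm I}=\frac{w+mL+p\lambda}{t+L},\qquad
\rho_{\rm II}=\frac{w'+mL+p\lambda+\Lambda}{t'+L+\Lambda},
\end{equation}
where $w,t,w',t'$ are rational, do not depend on $L,\lambda,\Lambda$, and can be computed from $\maP$. If $\maP$ is rational, this takes polynomial time.

\subsection{Regeneration or divergence}

\begin{proposition}
\label{prop:I}
Let $1\le p<S$ and let $\rho\in(S-p,S)$ be rational. From any program $\maP$ one can compute a Markov input of load $\rho$, satisfying (\ref{eq:Z1}), which is divergent if $\maP$ has a valid path and regenerative otherwise. If $\maP$ is rational, so is the input, and it is computed in polynomial time.
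\end{proposition}

\begin{proof}
Use cycles of type I, with $\lambda=((\rho-m)L+\rho t-w)/p$. By (\ref{eq:loads}) the load is $\rho$. As $0<(\rho-m)/p<1$, the constraints $L\ge C$ and $3\le\lambda\le L$ are three explicit lower bounds on $L$, and we take the least integer that meets them. The number of states is linear in the number of edges, and for rational $\maP$ all numbers involved have polynomial length.

Suppose that there is no valid path. By Proposition \ref{prop:cycle}, a cycle that starts empty is open, and ends empty. Starting each cycle empty thus defines a solution of (\ref{eq:stat}) which vanishes on $\{\xi_0=o\}$. By Proposition \ref{prop:check}(i), applied to the initial segments of the path, all workloads are at most $C$ at the end of each sweep. Every customer is within a bounded number of arrivals after the end of a sweep or the beginning of a cycle. So the solution is bounded, and the input is regenerative.

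Suppose now that there is a valid path. Almost surely it is drawn infinitely often. Take any initial profile. By Proposition \ref{prop:cycle}(ii), all but finitely many cycles start with an idle front and with either $v=\mathbf 0$ or $\|v\|\ge mD$. Such a cycle is closed if its path is valid, and then ends with $\|v\|\ge mD$. From then on every cycle is closed, and increases $\|v\|$ by at least $mD$.

The numbers of customers in the cycles are i.i.d., with a finite mean $\nu$, and the $k$-th one is $o(k)$ a.s. As $\tau$ is bounded, the back $v_n$ of $W_n$ satisfies $\liminf_n\|v_n\|/n\ge mD/\nu$. By Lemma \ref{lem:arrival}(ii), $\liminf_nW_n(p+1)/n\ge D/\nu>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:I}]
Apply Proposition \ref{prop:I} to the program of Lemma \ref{lem:programs}(i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:overflow}]
Apply Proposition \ref{prop:I} to the program with $K=1$ and a single edge, labelled $(\llbracket1,m\rrbracket,\mathbf 0)$. It has no valid path, so the input is regenerative. The stationary loss system is empty at the beginning of each cycle.

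Run one cycle of the J$_{p+1}$SW system with an idle front, and with $v_0(1)$ larger than $D$ plus the length of the cycle plus its largest service time. By Lemma \ref{lem:arrival}(i), the front evolves as the loss system. The back receives exactly the rejected work and serves it at rate $m$. By Proposition \ref{prop:cycle}, $\|v\|$ increases by at least $mD$. So the work rejected in each cycle exceeds $m$ times its length by at least $mD$.
\end{proof}

For the inputs of Theorem \ref{thm:I}, the loss system is empty at the beginning of every round and of the padding block. Its loss probability $P_{\rm loss}$ is therefore a computable rational number, by the argument leading to (\ref{eq:loads}). Hence, for $S\ge p+3$, the inequality $P_{\rm loss}\,\esp\sigma<(S-p)\esp\tau$ does not characterize stability among Markov inputs either.

\subsection{Existence on the canonical space}

\begin{proposition}
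\label{prop:II}
Let $1\le p<S$ and let $\rho\in(1,S)$ be rational. From any program $\maP$ one can compute a Markov input of load $\rho$, satisfying (\ref{eq:Z1}), with the following property. If $\maP$ has a valid path, (\ref{eq:stat}) has a unique solution, with which a.s.\ every trajectory couples. Otherwise (\ref{eq:stat}) has no solution on $\mathscr Q$. If $\maP$ is rational, so is the input, and it is computed in polynomial time.
\end{proposition}

\begin{proof}
Use cycles of type II, with $\lambda=L$ and
\[
\Lambda=\frac{(S-\rho)L+w'-\rho t'}{\rho-1},
\]
where $L\ge C$ is the least integer for which $\Lambda\ge4\ell$. By (\ref{eq:loads}) the load is $\rho$, and the computation is polynomial for rational $\maP$, as before.

Call a profile {\em marked} if its front is idle and $mD\le v(m)\le2\ell$. By Proposition \ref{prop:cycle}(i) and (iii), a cycle takes
\begin{itemize}
\item a marked profile to $\mathbf 0$, whatever its path;
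\item $\mathbf 0$ to $\mathbf 0$, if its path is valid;
\item $\mathbf 0$ to a marked profile, if its path is not valid.
\end{itemize}
Moreover, from any profile with an idle front, a cycle either ends in a marked profile, or ends in $\mathbf 0$, or decreases $v(m)$ by at least $2\ell$. So along every trajectory, all but finitely many cycles start empty or marked. For a solution of (\ref{eq:stat}), Poincar\'e's recurrence theorem then shows that a.s.\ all cycles do.

Suppose that there is a valid path. Cycles with a valid path occur infinitely often in both directions of time, and each of them takes the empty and the marked profiles to $\mathbf 0$. Starting empty at the end of each such cycle thus defines a solution. Any solution must be empty at these times, which gives uniqueness. Any trajectory is empty at all but finitely many of them, which gives coupling.

Suppose that there is no valid path, and let $W$ be a solution on $\mathscr Q$. We conclude by a parity argument, as in the classical counterexamples for the single-server loss system, see \cite{BacBre02}. Let $\Theta$ be the first return map of $\theta$ to $\{\xi_0=o\}$, and let $f$ be the indicator of $\{W=\mathbf 0\}$. Empty and marked profiles alternate, so $f\circ\Theta=1-f$ a.s.\ on $\{\xi_0=o\}$. Under $\pr{\,\cdot\mid\xi_0=o}$, the map $\Theta$ is the shift of the i.i.d.\ sequence of cycles, which determines $(\xi_n)$. Hence $\Theta^2$ is ergodic. Since $f\circ\Theta^2=f$, the function $f$ is a.s.\ constant on $\{\xi_0=o\}$. This contradicts $f\circ\Theta=1-f$.
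\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:II}]
Apply Proposition \ref{prop:II} to the program of Lemma \ref{lem:programs}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pspace}]
Apply Propositions \ref{prop:II} and \ref{prop:I} to the rational program of Lemma \ref{lem:programs}(ii). This gives two polynomial-time reductions from the PSPACE-complete problem recalled in Section \ref{subsec:machines}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BacBre02} F.~Baccelli and P.~Br\'emaud, {\em Elements of Queueing Theory}, 2nd ed., Springer, 2003.

\bibitem{CLLLM21} W.~Czerwi\'nski, S.~Lasota, R.~Lazi\'c, J.~Leroux and F.~Mazowiecki, The reachability problem for Petri nets is not elementary, {\em J. ACM} {\bf 68} (2021), article 7.

\bibitem{FJ15} J.~Fearnley and M.~Jurdzi\'nski, Reachability in two-clock timed automata is PSPACE-complete, {\em Inform. and Comput.} {\bf 243} (2015), 26--36; arXiv:1302.3109, Corollary 10.

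\bibitem{Gam02} D.~Gamarnik, On deciding stability of constrained homogeneous random walks and queueing systems, {\em Math. Oper. Res.} {\bf 27} (2002), 272--293.

\bibitem{GK09} D.~Gamarnik and D.~Katz, On deciding stability of multiclass queueing networks under buffer priority scheduling policies, {\em Ann. Appl. Probab.} {\bf 19} (2009), 2008--2037.

\bibitem{KW55} J.~Kiefer and J.~Wolfowitz, On the theory of queues with many servers, {\em Trans. Amer. Math. Soc.} {\bf 78} (1955), 1--18.

\bibitem{Loynes62} R.~M.~Loynes, The stability of a queue with non-independent inter-arrival and service times, {\em Proc. Cambridge Philos. Soc.} {\bf 58} (1962), 497--520.

\bibitem{Mil00} J.~S.~Miller, Decidability and complexity results for timed automata and semi-linear hybrid automata, in {\em Hybrid Systems: Computation and Control}, Lecture Notes in Comput. Sci. 1790, Springer, 2000.

\bibitem{Min67} M.~L.~Minsky, {\em Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

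\bibitem{Moy15} P.~Moyal, On the stability of a class of non-monotonic systems of parallel queues, arXiv:1512.04596, 2015.

\bibitem{MP22} P.~Moyal and O.~Perry, Stability of parallel server systems, {\em Oper. Res.} {\bf 70} (2022), 2456--2476.

\end{thebibliography}
\end{document}
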